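\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\title{Almost total absorption in fixed time for the time dependent damped wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\ra}{\rightarrow}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\vphi}{\varphi}
\newcommand{\ti}{\widetilde}
\newcommand{\nm}[1]{\| #1 \|}
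\newcommand{\ltwo}[1]{\| #1 \|_{L^2}}
\newcommand{\ess}[1]{\| #1 \|_{\mathrm{ess}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\maketitle

\begin{abstract}
The damped wave equation is studied on a compact connected Riemannian manifold without boundary, of dimension at least two. The damping coefficient is smooth and nonnegative, depends on space and time, and is supported in a given open set satisfying the geometric control condition. No bound is imposed on its size. It is shown that there is a fixed time $T$ such that, for every $\e>0$, one such coefficient removes all but a fraction $\e$ of the energy of every solution by time $T$. Hence any prescribed decay rate can be attained from time $T$ on. More generally, the time $T$ propagators are strongly dense in the set of all contractions of the real energy space, and they approximate every compact contraction in norm. The proof uses the damping to store part of a wave and to release it later so that it cancels the rest.
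\end{abstract}

\section{Introduction}
Throughout, $(M,g)$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d \geq 2$, and functions are real valued. For a nonnegative coefficient $W(x,t)$, bounded on bounded time intervals, the damped wave equation is
\begin{equation}\label{DWE}
\begin{cases}
(\p_t^2 -\Delta_g + W(x,t)\p_t)u=0, \\
(u,\p_t u)|_{t=0} =(u_0, u_1) \in H^1(M) \times L^2(M).
\end{cases}
\end{equation}
The energy and its rate of dissipation are
$$
E(u,t) = \frac{1}{2} \int_M |\nabla u|^2 + |\p_t u|^2 \, dx_g, \qquad \frac{d}{dt}E(u,t) = -\int_M W |\p_t u|^2 \, dx_g.
$$

Kleinhenz \cite{Kle22} proved that the energy decays exponentially, uniformly in the solution and the starting time, if $W$ is bounded, uniformly continuous, and has long time averages along geodesics bounded below by a positive constant. The condition on averages is also necessary \cite{Kle23}. These results identify the coefficients that stabilize the equation, but they do not say how much is gained by allowing time dependence. Simply increasing $W$ does not give fast decay, because a large coefficient freezes a wave without absorbing it. This is known as overdamping.

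This paper determines what time dependent damping can achieve in a sufficiently long fixed time, when only its sign and its location are prescribed. The location is an open set $\omega \subset M$.

\begin{assumption}\label{GCC} (Geometric control condition)
There is $T_0>0$ such that every geodesic segment of length $T_0$ meets $\omega$.
\end{assumption}

\begin{theorem}\label{absorb}
Suppose $\omega$ satisfies Assumption \ref{GCC}. There is $T_*>0$, depending only on $(M,g)$ and $\omega$, with the following property. For every $T>T_*$ and $\e>0$ there is a nonnegative $W \in C_c^{\infty}(\omega \times (0,T))$ such that every solution of \eqref{DWE} has
$$
E(u,T) \leq \e E(u,0).
$$
\end{theorem}

The point is that $T$ does not depend on $\e$ and $W$ does not depend on $u$. In particular there is no limit to the attainable decay rate.

\begin{corollary}\label{rates}
Suppose $\omega$ satisfies Assumption \ref{GCC} and $T>T_*$.
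\begin{enumerate}
\item For every non-increasing $r:[0,\infty) \ra (0,\infty)$ there is a smooth $W \geq 0$, supported in $\omega \times (0,\infty)$, such that $E(u,t) \leq r(t) E(u,0)$ for all solutions and all $t \geq T$.
\item For every $c>0$ there is a smooth $T$-periodic $W\geq 0$, supported in $\omega \times (0,\infty)$, such that $E(u,t_0+t) \leq e^{-c(t-2T)} E(u,t_0)$ for all solutions and all $t_0,t \geq 0$.
\end{enumerate}
\end{corollary}

Theorem \ref{absorb} is a special case of a description of all the maps that damping can approximate. Let $H=(H^1(M)/\Rb) \times L^2(M)$, with $\nm{(u,v)}^2=\ltwo{\nabla u}^2+\ltwo{v}^2$. Let $U_W(t):H \ra H$ be the propagator of \eqref{DWE} from time $0$ to time $t$, so that $U_0(t)$ is the free wave group, and set
$$
\Uc(T)=\{U_W(T); \, W \in C_c^{\infty}(\omega \times (0,T)), \, W \geq 0\}.
$$
Every element of $\Uc(T)$ is a contraction, meaning a linear operator of norm at most $1$. Up to approximation this is the only constraint.

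\begin{theorem}\label{universal}
Suppose $\omega$ satisfies Assumption \ref{GCC}. There is $T_*>0$ such that for all $T>T_*$
\begin{enumerate}
\item the closure of $\Uc(T)$ in the strong operator topology is the set of all contractions of $H$,
\item the closure of $\Uc(T)$ in operator norm contains all compact contractions of $H$.
\end{enumerate}
\end{theorem}

For example, by time $T$ a nonnegative damping in $\omega$ can take any state arbitrarily close to any other state with the same or less energy. It can also permute any finite orthonormal family of states with arbitrarily small error, and so with almost no dissipation.

\begin{remark}
The following observations show the limits of these statements.
\begin{enumerate}
\item Assumption \ref{GCC} is necessary for Theorem \ref{absorb}, even for a single $\e<1$. If a geodesic of length $T$ misses $\omega$, then Gaussian beams show that every element of $\Uc(T)$ has norm $1$, see \cite{Ral69} and \cite[Proposition 2.4]{Kle23}.
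\item The time cannot be arbitrarily short. If $-\Delta_g u_0=\lambda^2u_0$ with $\lambda>0$, and $u_1=0$, then $\ltwo{u(T)-u_0} \leq T\lambda \ltwo{u_0}$. So $T_* \geq 1/\lambda$.
\item One cannot take $\e=0$, since $U_W(T)$ is invertible. The norm closure of $\Uc(T)$ is separable, so it does not contain all contractions.
\item Part 1 of Theorem \ref{universal} fails on the circle. There $\int (\p_tu+\p_xu)^4+(\p_tu-\p_xu)^4 \, dx$ is non-increasing for every $W \geq 0$, which prevents the concentration of energy.
\item Dependence on $x$ is needed in general, even when $\omega=M$. Let $M=\Rb^2/2\pi\mathbb{Z}^2$ and $W=W(t)$. A mode of frequency $\lambda$ obeys $X_1'=\lambda X_2$, $X_2'=-\lambda X_1-WX_2$. The upper left entry of the time $T$ fundamental matrix is entire in $\lambda$, is bounded by $e^{T|\mathrm{Im}\, \lambda|}$, and equals $1$ at $\lambda=0$. If $\nm{U_{W_n}(T)} \ra 0$, a subsequence of these entries converges to a nonzero function of exponential type vanishing at every $\sqrt{j^2+k^2} \neq 0$, $j,k \in \mathbb{Z}$. The counting function of these numbers is superlinear, which contradicts Jensen's formula.
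\end{enumerate}
The proof gives no bound on $W$ in terms of $\e$, and it does not give the optimal $T_*$. Manifolds with boundary are not treated.
\end{remark}

For damping independent of time, exponential decay under geometric control is due to \cite{RT74, BLR92}, and the rate produced by a given coefficient was found in \cite{Leb96}. On an interval, Castro and Cox \cite{CC01} obtained arbitrarily large rates from coefficients approaching a singular profile. Arbitrarily large rates can also be obtained in any dimension from feedback laws built from Gramians \cite{Kom97}, but these feedbacks are nonlocal. Stabilization by time periodic damping is studied in \cite{RT75a, LRLTT17, PS19}.

The closest earlier work is by Ghisi, Gobbino and Haraux \cite{GGH16}. They use pulsating coefficients $W(t)$, which act on the whole domain. When there are finitely many frequencies $\lambda_k$ they prove analogues of Theorem \ref{absorb} and Corollary \ref{rates}. The frequencies are removed one after another, in total time $\frac{\pi}{2}\sum \lambda_k^{-1}$. For the wave equation this series diverges. There they obtain every exponential rate, with a period that grows with the rate, and a superexponential rate determined by the spectrum. They ask whether the attainable rates are limited in infinite dimensions. Corollary \ref{rates} shows that, for the wave equation considered here, they are not once dependence on $x$ is allowed, even if the damping is confined to $\omega$.

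Theorem \ref{universal} is also a result on bilinear control, a subject going back to \cite{BMS82}. Khapalov \cite{Kha06} steers a string using its axial load together with its damping. Pozzoli \cite{Poz24} and Beauchard, Perrin and Pozzoli \cite{BPP26} prove approximate controllability of wave equations on tori using potentials. Those controls can supply energy and are chosen for a given initial state. The control here can only dissipate, and it acts on the whole propagator.

Several ingredients of the proof come from other settings. Many small Dirichlet obstacles are known to act as a potential \cite{RT75b, CM82, CDMZ91}. The reversal of a wave by a short pulse in a coefficient is the instantaneous time mirror of \cite{BLEFF16, BFP19}. The memory in Section \ref{outline} is a unitary dilation in the spirit of \cite{SNF70}. Rationally independent frequencies, used in Lemma \ref{mix}, are a familiar tool in quantum control \cite{CMSB09}.

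\section{Outline of Proof}\label{outline}
From now on Assumption \ref{GCC} holds and $\Delta=\Delta_g$. By compactness of the unit tangent bundle there is a finite union $O$ of small open geodesic balls, with $\overline{O} \subset \omega$, which meets every geodesic segment of length $T_0$. Note that $\p O$ has measure zero. For an operator $X$, write $\nm{X}_V$ for the norm of its restriction to a subspace $V$, and $\ess{X}$ for its distance to the compact operators.

Most of the paper is devoted to the following statement.

\begin{proposition}\label{isometry}
There is $T_3>0$ with the following property. If $T>T_3$, $V \subset H$ is finite dimensional, $\Psi:V \ra H$ is a linear isometry and $\e>0$, then $\nm{U-\Psi}_V<\e$ for some $U \in \Uc(T)$.
\end{proposition}

It is essential that $T_3$ does not depend on $V$. The proof passes through two auxiliary systems. In the first, the damping is replaced by springs.

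\begin{definition}
For a bounded measurable $\mu \geq 0$ on $M$ and $z=(u_0,u_1) \in H$, let $S_{\mu}(t)z=(u(t),\p_tu(t))$, where
\begin{equation}\label{spring}
(\p_t^2-\Delta)u+\mu(u-u_0)=0, \qquad (u,\p_tu)|_{t=0}=(u_0,u_1).
\end{equation}
A \emph{program} is a finite product $P=S_{\mu_l}(t_l) \cdots S_{\mu_1}(t_1)$. The $\mu_k$ are its potentials, the $t_k>0$ are its step lengths, and $|P|=\sum t_k$ is its duration. It is \emph{supported in} an open set if its potentials vanish outside a compact subset of that set.
\end{definition}

In each step the springs are attached at the current position of $u$, so attaching them costs no energy. Indeed
\begin{equation}\label{springenergy}
\nm{S_{\mu}(t)z}^2+\int \mu \, (u(t)-u_0)^2 \, dx_g=\nm{z}^2,
\end{equation}
and so programs are contractions.

\begin{proposition}\label{weakprop}
Every program $P$ supported in $\omega$ lies in the closure of $\Uc(|P|)$ in the weak operator topology.
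\end{proposition}

The second system is a wave coupled to an ideal memory. Its state space is $\Hc_m=H \oplus L^2(O)^m$, with elements $(z,y)$, where $z=(u,v)$ and $y=(y_1,\ldots,y_m)$. Set $T_1=2\diam M+2$.

\begin{definition}
A \emph{move} is one of the following orthogonal maps of $\Hc_m$.
\begin{enumerate}[(i)]
\item Waiting, with duration $t>0$: $(z,y) \mapsto (U_0(t)z,y)$.
\item Exchange, with duration $0$: for some index $k$ and angle $\theta$, the pair $(v|_O,y_k)$ is replaced by $(\cos\theta \, v|_O+\sin\theta \, y_k, \, -\sin\theta \, v|_O+\cos\theta \, y_k)$, and everything else is unchanged.
\item Processing, with duration $T_1$: $(z,y) \mapsto (U_0(T_1)z,Qy)$, where $Q$ is any orthogonal operator on $L^2(O)^m$.
\end{enumerate}
A \emph{protocol} $\Gamma$ is a finite product of moves. Its duration $|\Gamma|$ is the sum of their durations.
\end{definition}

\begin{proposition}\label{idealprop}
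There is $T_3>0$ with the following property. Given $T \geq T_3$, orthonormal families $z_1,\ldots,z_N$ and $z_1',\ldots,z_N'$ in $H$, and $\e>0$, there are $m$ and a protocol $\Gamma$ on $\Hc_m$ with $|\Gamma|=T$ and $\nm{\Gamma(z_i,0)-(z_i',0)}<\e$ for all $i$.
\end{proposition}

The memory can be built out of the wave itself, by concentrating energy near finitely many points.

\begin{proposition}\label{simprop}
Let $\Gamma$ be a protocol, let $z_1,\ldots,z_N \in H$, and write $\Gamma(z_i,0)=(\ti{z}_i,y^i)$. For every $\e>0$ there is a program $P$, supported in $\omega$, with $\big||P|-|\Gamma|\big|<\e$ and $\nm{Pz_i-\ti{z}_i} \leq \nm{y^i}+\e$ for all $i$.
\end{proposition}

Propositions \ref{weakprop}, \ref{idealprop} and \ref{simprop} are proved in Sections \ref{weaksection}, \ref{idealsection} and \ref{simsection}.

\begin{proof}[Proof of Proposition \ref{isometry}]
Let $(z_i)$ be an orthonormal basis of $V$, let $z_i'=\Psi z_i$, and let $\delta>0$. Choose $0<\eta<T-T_3$ so that $\nm{U_0(s)z_i'-z_i'}<\delta$ for $0 \leq s \leq 2\eta$. Proposition \ref{idealprop}, with duration $T-\eta$, and Proposition \ref{simprop} give a program with duration in $(T-2\eta,T)$ which takes each $z_i$ to within $\delta$ of $z_i'$. After appending a step with $\mu=0$, the duration is $T$ and the error is less than $2\delta$. By Proposition \ref{weakprop} there is $U \in \Uc(T)$ with $\ip{Uz_i}{z_i'}>1-2\delta$ for all $i$. Since $\nm{Uz_i} \leq 1$, it follows that $\nm{Uz_i-z_i'}^2<4\delta$. Now take $\delta$ small.
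\end{proof}

One more ingredient is needed to pass from isometries to contractions, and from strong to norm approximation. It turns overdamping into an advantage. Let $\mathcal{D}=\{(f,0); f \in C_c^{\infty}(O)\} \subset H$.

\begin{lemma}\label{filter}
For every finite dimensional $V \subset \mathcal{D}$ and $\e>0$ there is $D \in \Uc(T_0)$ with $\nm{D-I}_V<\e$ and $\ess{D}<\e$.
\end{lemma}
\begin{proof}
Take $0 \leq a \in C_c^{\infty}(\omega)$ with $a=1$ on $O$, and let $W=\Lambda a(x)$. The integrals of $a$ over geodesic segments of length $T_0$ have a positive lower bound. So $\ess{U_W(T_0)} \ra 0$ as $\Lambda \ra \infty$, by Lemma \ref{essential} in the appendix. If $u$ has data $(f,0) \in \mathcal{D}$, then $w=u-f$ has zero data and solves $(\p_t^2-\Delta+W\p_t)w=\Delta f$. As $\Delta f$ is supported in $O$,
$$
\frac{d}{dt}E(w,t) \leq \int_O \left( \Delta f \, \p_tw -\Lambda |\p_tw|^2 \right) dx_g \leq \frac{\ltwo{\Delta f}^2}{4\Lambda}.
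$$
Thus both inequalities hold for $U_W(T_0)$ when $\Lambda$ is large. Fix such a $\Lambda$ and multiply $W$ by $\beta \in C_c^{\infty}((0,T_0);[0,1])$. By Duhamel's formula the propagator changes in norm by at most $\nm{W}_{L^\infty}\nm{1-\beta}_{L^1(0,T_0)}$, which can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Set $T_*=4T_3+2T_0$. The first claim is that, for any $T'>T_*/2$, contraction $K$, finite dimensional $V$ and $\e>0$,
\begin{equation}\label{claim}
\text{there is } U \in \Uc(T') \text{ with } \nm{U-K}_V \leq 4\e \text{ and } \ess{U}<\e.
\end{equation}
Choose a linear isometry $\iota:KV \ra \mathcal{D}$, and let $D$ be given by Lemma \ref{filter} for the space $\iota KV$. There is a subspace $H'$ of finite codimension, orthogonal to $\iota KV$, with $\nm{D}_{H'} \leq \e$. Choose a linear map $Y:V \ra H'$ with $\nm{Yz}^2=\nm{z}^2-\nm{Kz}^2$. Then $\iota K+Y$ is an isometry on $V$, and $\nm{D(\iota K+Y)-\iota K}_V \leq 2\e$. Proposition \ref{isometry} provides $U_1,U_2 \in \Uc((T'-T_0)/2)$ with
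$$
\nm{U_1-(\iota K+Y)}_V<\e, \qquad \nm{U_2-\iota^{-1}}_{\iota KV}<\e.
$$
Concatenating coefficients shows that $\Uc(s)\,\Uc(t) \subset \Uc(s+t)$. So $U=U_2DU_1$ satisfies \eqref{claim}. Strong limits of contractions are contractions, and part 1 follows.

For part 2 it suffices to consider contractions with $K=K\Pi_V$, where $\Pi_V$ is the orthogonal projection onto a finite dimensional $V$. By \eqref{claim} there is $U \in \Uc(T/2)$ with $\nm{U-I}_V \leq \e$ and $\ess{U}<\e$. For $z \in V$,
$$
\nm{U^*z-z}^2 \leq 2\nm{z}^2-2\ip{z}{Uz} \leq 2\e\nm{z}^2.
$$
Taking adjoints gives $\nm{\Pi_VU-\Pi_V} \leq \sqrt{2\e}$, and so $\nm{KU-K} \leq \sqrt{2\e}$. Since $\ess{U}<\e$, there is a finite dimensional $V'$ with $\nm{(I-\Pi_{V'})U} \leq \e$. Use \eqref{claim} again to find $U' \in \Uc(T/2)$ with $\nm{U'-K}_{V'} \leq \e$. Then $U'U \in \Uc(T)$ and
$$
\nm{U'U-K} \leq \nm{(U'-K)U}+\nm{KU-K} \leq 3\e+\sqrt{2\e}.
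$$
As $\e$ is arbitrary, this proves part 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{absorb} and Corollary \ref{rates}]
Theorem \ref{absorb} is part 2 of Theorem \ref{universal} for the zero operator. For part 1 of the corollary, use on $[(k-1)T,kT]$, $k \geq 1$, a translate of the coefficient given by Theorem \ref{absorb} with $\e=r((k+1)T)$. For part 2, extend periodically the coefficient with $\e=e^{-cT}$, and note that an interval of length $t$ contains at least $t/T-2$ full periods.
\end{proof}

\section{Proof of Proposition \ref{weakprop}}\label{weaksection}
A very large damping on a small set pins the wave at its current position there. Many pins with suitable capacities act like the spring term in \eqref{spring}. The argument is the oscillating test function method of \cite{CM82}, with the pins chosen as sublevel sets of a potential.

\begin{proof}[Proof of Proposition \ref{weakprop}]
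Multiplication of operators is separately continuous in the weak topology, so it is enough to treat one step $S_{\mu}(t)$. By Duhamel's formula, bounded almost everywhere convergence of $\mu$, or of $W$, implies strong convergence of the propagators. So it may be assumed that $\mu \in C_c^{\infty}(\omega)$ and $\mu \not\equiv 0$. For the same reason it suffices to approximate $S_\mu(t)$ by $U_W(t)$, where $W=W(x) \geq 0$ is bounded, measurable and compactly supported in $\omega$.

Let $\nu_n$ be finite positive combinations of Dirac masses in $\supp \mu$, with total mass $\int \mu \, dx_g$, which converge weakly to $\mu \, dx_g$. Let $G_n$ be the mean zero solution of
$$
-\Delta G_n=\mu-\nu_n.
$$
The $G_n$ are bounded in $W^{1,p}(M)$ for $p<d/(d-1)$, so $G_n \ra 0$ in $L^1$. They are harmonic off $\supp\mu$, so the convergence is locally uniform there. Each $G_n$ is smooth away from the atoms of $\nu_n$, and tends to $-\infty$ at the atoms because $d \geq 2$. Choose regular values $-c_n$ of $G_n$ with $c_n \ra 1$, and set
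$$
F_n=\{G_n \leq -c_n\}, \qquad \psi_n=\max(G_n+c_n,0).
$$
For large $n$, $F_n$ is a compact subset of $\omega$ with smooth boundary, and it contains the atoms in its interior. The function $\psi_n$ is Lipschitz, vanishes on $F_n$, and solves $-\Delta\psi_n=\mu$ off $F_n$. Moreover $\psi_n \ra 1$ in $L^1$, and $\ltwo{\nabla\psi_n}^2=\int\mu\psi_n$ is bounded. Hence $\psi_n \ra 1$ weakly in $H^1$ and strongly in $L^2$. Green's formula on $M \setminus F_n$ and the trace inequality on $F_n$ give constants $C_n \geq 1$ with
\begin{equation}\label{green}
\left| \int_M \nabla\psi_n \cdot \nabla\zeta-\int_M \mu\zeta \right| \leq C_n \nm{\zeta}_{L^2(F_n)}^{1/2}\nm{\zeta}_{H^1(M)}^{1/2}, \qquad \zeta \in H^1(M).
\end{equation}

Let $W_n=(nC_n)^4 1_{F_n}$. Fix data $(u_0,u_1)$ and write the solution of \eqref{DWE} with damping $W_n$ as $u_0+w_n$. By the energy identity, for $0 \leq s \leq t$,
\begin{equation}\label{wbounds}
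\nm{w_n(s)}_{H^1}+\ltwo{\p_tw_n(s)} \leq C, \qquad \nm{w_n(s)}_{L^2(F_n)} \leq C(nC_n)^{-2}.
\end{equation}
By the Rellich and Arzel\`a-Ascoli theorems, along a subsequence $w_n \ra w$ in $C([0,t];L^2)$, and $w_n(s) \ra w(s)$ weakly in $H^1$ for each $s$.

Test the equation against $\psi_n\phi$, where $\phi \in C^{\infty}(M)$. The damping term vanishes, which leaves
\begin{equation}\label{tested}
\int_M (\p_tw_n(s)-u_1)\psi_n\phi=-\int_0^s\int_M \nabla(u_0+w_n) \cdot \nabla(\psi_n\phi).
\end{equation}
On the right hand side write
$$
\nabla w_n \cdot \nabla(\psi_n\phi)=\psi_n\nabla w_n \cdot \nabla\phi+\nabla\psi_n \cdot \nabla(\phi w_n)-w_n\nabla\psi_n \cdot \nabla\phi.
$$
The first and third terms each pair a strongly convergent sequence with a weakly convergent one. Their integrals tend to $\int \nabla w \cdot \nabla\phi$ and $0$. By \eqref{green} and \eqref{wbounds}, the integral of the second term tends to $\int\mu\phi w$. So \eqref{tested} shows that $\p_tw_n(s)$ converges weakly in $L^2$ for every $s$, and that its limit $\p_tw(s)$ satisfies
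$$
\int_M (\p_tw(s)-u_1)\phi=-\int_0^s\int_M \left( \nabla(u_0+w) \cdot \nabla\phi+\mu w\phi \right).
$$
Thus $u_0+w$ is the unique finite energy solution of \eqref{spring}. The limit does not depend on the subsequence, so $U_{W_n}(t) \ra S_{\mu}(t)$ weakly.
\end{proof}

\section{Proof of Proposition \ref{idealprop}}\label{idealsection}
The protocol first imitates ordinary damping, while recording what it absorbs. The record then holds most of the energy, and this is enough to produce a signal which cancels what is left of the wave. Running the same procedure backwards creates the target states.

\begin{proof}[Proof of Proposition \ref{idealprop}]
The free wave equation is observable from $O$, and so the time independent damping $W=1_O$ gives uniform exponential decay in $H$. See \cite{BLR92, Har89}, or \cite[Proposition 2.2 and Lemma 3.1]{Kle22}. Fix $T_2$ so that $A=U_{1_O}(T_2)$ has $\nm{A} \leq 1/2$, and set
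$$
T_3=4T_2+3T_1.
$$
Let $R(u,v)=(u,-v)$, and let $V$ be the span of all the $z_i$ and $Rz_i'$. Below, $o(1)$ refers to $n \ra \infty$ and is uniform on the unit ball of $V$.

For $n \in \Nb$ let $\tau=T_2/n$ and $\cos\theta=e^{-\tau}$. Let $\Gamma_n$ be the protocol which, for $k=1,\ldots,n$ in turn, performs the exchange with index $k$ and angle $\theta$ and then waits for time $\tau$. On $H \oplus L^2(O)^n$ write
$$
\Gamma_n=\begin{pmatrix} A_n & B_n \\ C_n & D_n \end{pmatrix}.
$$
Each $y_k$ is used once. Therefore $A_n=(U_0(\tau)e^{-\tau\Pi})^n$, where $\Pi(u,v)=(0,1_Ov)$. By the Trotter product formula, $A_n \ra A$ and $A_n^* \ra A^*$ strongly. Since $\Gamma_n$ is orthogonal,
$$
\nm{C_nz}^2=\nm{z}^2-\nm{A_nz}^2, \qquad B_nB_n^*=I-A_nA_n^*.
$$
Define
$$
X=-(I-AA^*)^{-1}A\,U_0(T_1)A, \quad \text{so that} \quad \nm{X} \leq \frac{4}{3} \cdot \frac{1}{4}=\frac{1}{3}.
$$
For large $n$ and all $z \in V$, $\nm{B_n^*Xz} \leq \frac13\nm{z}$ and $\nm{C_nz} \geq \frac12\nm{z}$. So there is a linear map $L_n:V \ra L^2(O)$ with $\nm{L_nz}^2=\nm{C_nz}^2-\nm{B_n^*Xz}^2$. An isometry between finite dimensional subspaces extends to an orthogonal operator. Hence there is an orthogonal $Q$ on $L^2(O)^{n+1}$ with
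$$
Q(C_nz,0)=(B_n^*Xz,L_nz), \qquad z \in V.
$$

Take $m=n+1$, and let $\Gamma_n$ leave $y_{n+1}$ alone. Let $\Gamma'$ consist of $\Gamma_n$, then processing by $Q$, then $\Gamma_n$ again. For $z \in V$, the $H$ component of $\Gamma'(z,0)$ is
$$
A_nU_0(T_1)A_nz+B_nB_n^*Xz \ra A\,U_0(T_1)Az+(I-AA^*)Xz=0.
$$
So $\Gamma'(z,0)=(0,Y_nz)+o(1)$, for linear maps $Y_n$ which are isometric on $V$ up to $o(1)$.

Let $\Rc(z,y)=(Rz,-y)$. Conjugating the inverse of a move by $\Rc$ gives a move of the same type and duration. Hence $\Gamma''=\Rc(\Gamma')^{-1}\Rc$ is a protocol with $|\Gamma''|=|\Gamma'|=2T_2+T_1$, and
$$
\Gamma''(0,-Y_nRz_i')=(z_i',0)+o(1).
$$
The families $(Y_nz_i)$ and $(-Y_nRz_i')$ are both within $o(1)$ of orthonormal families. So some orthogonal $Q'$ takes the first to within $o(1)$ of the second. Let $\Gamma$ consist of $\Gamma'$, processing by $Q'$, waiting for time $T-T_3$, and $\Gamma''$. For large $n$ it has the required properties.
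\end{proof}

\section{Proof of Proposition \ref{simprop}}\label{simsection}
In this section a function $f \in L^2$ is identified with the state $(0,f)$. All balls are geodesic balls of radius less than the injectivity radius. A \emph{program in a ball} $B$ is defined by solving \eqref{spring} in $B$ with Dirichlet boundary conditions. It is a contraction of $H(B)=H^1_0(B) \times L^2(B)$, which is regarded as a subspace of $H$ through extension by zero. Since programs are contractions, errors made at successive stages at most add.

\subsection{Elementary operations}
The following estimates hold on $M$ and in balls. If $(\p_t^2-\Delta)\ti{u}+\mu(\ti{u}-\ti{u}(0))=\ti{f}$, the energy estimate gives
\begin{equation}\label{duhamel}
\nm{S_{\mu}(t)(\ti{u}(0),\p_t\ti{u}(0))-(\ti{u}(t),\p_t\ti{u}(t))} \leq \int_0^t \ltwo{\ti{f}(s)} \, ds.
\end{equation}
Take $\ti{u}=\Lambda^{-1}\sin(\Lambda s)f$, where $f$ is smooth and compactly supported. If $\Lambda t=j\pi$ with $j \in \Nb$, then
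\begin{equation}\label{quasi}
\nm{S_{\mu}(t)f-(-1)^jf} \leq \frac{t}{\Lambda}\ltwo{(-\Delta+\mu-\Lambda^2)f}.
\end{equation}
Next take $\ti{u}=u_0+su_1$, where $z=(u_0,u_1)$ is smooth. If the potentials of $P$ vanish wherever $u_1 \neq 0$, and $|P| \leq 1$, then summing over the steps gives
\begin{equation}\label{still}
\nm{Pz-z} \leq C_z|P|.
\end{equation}
Two consequences will be used repeatedly.

\emph{Holding.} Let $G$ be open and $t>0$. Set $\mu=\Lambda^2$ on $G$, with $\Lambda t \in 2\pi\Nb$. By \eqref{quasi} and density, $S_{\mu}(t)f \ra f$ as $\Lambda \ra \infty$ for all $f \in L^2(G)$, uniformly in the values of $\mu$ outside $G$. So finitely many functions in $L^2(G)$ can be held, with arbitrarily small error, through any given sequence of step lengths.

\emph{Flipping.} Let $F$ be a set whose boundary has measure zero, and define the flip $R_F(u,v)=(u,v-2 \cdot 1_Fv)$. Then $S_{\Lambda^21_F}(\pi/\Lambda) \ra R_F$ strongly as $\Lambda \ra \infty$. Indeed, by density it suffices to take $(u,v)$ smooth with $v=0$ near $\p F$. Then \eqref{quasi} applies to $1_Fv$, and \eqref{still} applies to the rest. So flips are strong limits of programs whose durations tend to $0$.

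The next lemma says that springs near finitely many points have almost no effect on a fixed wave, however they are operated.

\begin{lemma}\label{invisible}
Fix points $x_1,\ldots,x_N \in M$, a state $z \in H$ and $T>0$. As $\rho \ra 0$, $\nm{Pz-U_0(|P|)z} \ra 0$ uniformly over all programs $P$ supported in $\bigcup_i B(x_i,\rho)$ with $|P| \leq T$.
\end{lemma}
\begin{proof}
By density assume that $z$ is smooth, and let $\psi$ be the free wave with data $z$. Points have zero capacity when $d \geq 2$. So there are smooth functions $\chi_{\rho}$, equal to $1$ on the balls, with $\chi_{\rho} \ra 0$ in $H^1$. Then $\kappa=\chi_{\rho}(\psi-\psi(0))$ tends to $0$ in $C^2([0,T];H^1)$.

Let $u$ be the solution produced by $P$, and let $w=u-\psi+\kappa$. On the balls, $\psi-\kappa$ is independent of time. So during the step which starts at time $s_k$,
$$
(\p_t^2-\Delta)w+\mu_k(w-w(s_k))=(\p_t^2-\Delta)\kappa.
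$$
The quantity $E(w,t)+\frac12\int\mu_k(w-w(s_k))^2$ can only drop when the step changes. Using this, and integrating by parts in time,
$$
E(w,t) \leq \frac12\ltwo{\p_t\kappa(0)}^2+\ip{\nabla\kappa(t)}{\nabla w(t)}+\int_0^t \left( \ip{\p_t^2\kappa}{\p_tw}-\ip{\nabla\p_t\kappa}{\nabla w} \right) ds.
$$
Hence $\sup_t E(w,t)^{1/2} \leq C_T\nm{\kappa}_{C^2([0,T];H^1)}$, with $C_T$ independent of $P$. The lemma follows.
\end{proof}

Programs in disjoint balls can be run at the same time.

\begin{lemma}\label{walls}
Let $B_1,\ldots,B_N$ be balls whose closures are disjoint and lie in an open set $G$. Let $P_j$ be a program in $B_j$, all with the same step lengths. There are programs $P^{\Lambda}$ on $M$, supported in $G$ and with these step lengths, such that $P^{\Lambda}\sum z_j \ra \sum P_jz_j$ as $\Lambda \ra \infty$, for all $z_j \in H(B_j)$.
\end{lemma}
\begin{proof}
It suffices to treat one step, with length $t$ and potential $\mu_j$ in $B_j$. Let $\mu^{\Lambda}$ equal $\mu_j$ on $B_j$, equal $\Lambda$ on thin disjoint collars just outside the $B_j$, and vanish elsewhere. Let $z=\sum z_j=(u_0,u_1)$, and write the solution of \eqref{spring} as $u_0+w_{\Lambda}$. As in Section \ref{weaksection}, along a subsequence $w_{\Lambda} \ra w$ in $C([0,t];L^2)$, and weakly in $H^1$ at each time. By \eqref{springenergy}, $w=0$ on the collars. So $u_0+w$ solves the Dirichlet problem in each $B_j$. Testing the equation inside $B_j$ shows that the restriction of $S_{\mu^{\Lambda}}(t)z$ to $B_j$ converges weakly to $P_jz_j$. Using \eqref{springenergy} on $M$ and then in the balls,
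$$
\limsup_{\Lambda \ra \infty}\nm{S_{\mu^{\Lambda}}(t)z}^2 \leq \nm{z}^2-\sum_j\int_{B_j}\mu_jw(t)^2=\sum_j\nm{P_jz_j}^2.
$$
Therefore the convergence is strong on each $B_j$, and the energy outside the balls tends to $0$.
\end{proof}

\subsection{Operations inside a small ball}
Let $\Bb$ be the unit ball of $\Rb^d$. Given $x \in M$, an orthonormal frame at $x$, and a small $h>0$, the rescaling of $f \in L^2(\Bb)$ is the function on $B(x,h)$ defined by $f^{x,h}(\exp_x(h\xi))=h^{-d/2}f(\xi)$.

\begin{lemma}\label{mix}
Let $f_1,\ldots,f_N$ and $\ti{f}_1,\ldots,\ti{f}_N$ be orthonormal families in $L^2(\Bb)$, and let $\delta>0$. There are $h_0,\tau_1,\ldots,\tau_l>0$ such that for every $x$, every frame and every $h<h_0$, some program $P$ in $B(x,h)$, with step lengths $h\tau_1,\ldots,h\tau_l$, satisfies $\nm{Pf_i^{x,h}-\ti{f}_i^{x,h}}<\delta$ for all $i$.
\end{lemma}
\begin{proof}
First work in $\Bb$ with the Euclidean metric. Let $\mathcal{G}$ be the set of orthogonal operators on $L^2(\Bb)$ which can be approximated by programs, to any accuracy, on any finite set of functions. It is closed under products, and under strong limits within the orthogonal group.

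Let $\phi_0>0$ be the first Dirichlet eigenfunction of $\Bb$. Consider a unit vector $\phi=q\phi_0$, where $q$ is smooth, positive, and constant near $\p\Bb$. The function $\mu_0=\Delta\phi/\phi$ is bounded and $(-\Delta+\mu_0)\phi=0$. Since $\phi>0$, it spans the lowest eigenspace of $-\Delta+\mu_0$. Let $0=\lambda_0<\lambda_1<\cdots$ be the distinct eigenvalues of this operator. The functions $\kappa \mapsto \sqrt{\kappa+\lambda_j}$ have distinct branch points. So a nontrivial finite linear combination of them is a nonzero analytic function of $\kappa>0$, and has countably many zeros. Thus there is $\kappa>\nm{\mu_0}_{L^{\infty}}$ for which the numbers $\sqrt{\kappa+\lambda_j}$ are rationally independent.

Set $\mu=\mu_0+\kappa \geq 0$. The velocity component of $S_{\mu}(t)f$ is $\cos(t\sqrt{-\Delta+\mu})f$. By Kronecker's theorem and a diagonal argument, there are $t_n>0$ such that, modulo $2\pi$,
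$$
t_n\sqrt{\kappa+\lambda_0} \ra \pi, \qquad t_n\sqrt{\kappa+\lambda_j} \ra 0 \quad \text{for each } j \geq 1.
$$
At these times the velocity converges to $f-2\ip{f}{\phi}\phi$. This has the same norm as $f$, so the position component tends to $0$ by \eqref{springenergy}. Hence $\mathcal{G}$ contains the reflection along $\phi$. By density it contains the reflection along every nonnegative unit vector.

Suppose $e,e'$ are nonnegative orthonormal functions. Products of the reflections along $\cos\theta \, e+\sin\theta \, e'$, $0 \leq \theta \leq \pi/2$, give all rotations of the plane spanned by $e$ and $e'$. So for any finite measurable partition of $\Bb$, $\mathcal{G}$ contains the full orthogonal group of the span of its indicator functions. The two given families can be approximated by orthonormal families in one such span. This gives a Euclidean program which takes each $f_i$ to within $\delta/2$ of $\ti{f}_i$. Let $\mu_k$ and $\tau_k$ be its potentials and step lengths.

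In $B(x,h)$ use the potentials $h^{-2}\mu_k(\xi)$ and the step lengths $h\tau_k$. After rescaling space and time, this is the same program in $\Bb$ for a different metric. That metric tends to the Euclidean one in $C^1$ as $h \ra 0$, uniformly in $x$ and the frame. For data in $(H^2 \cap H_0^1) \times H_0^1$, the Euclidean solution of one step is continuous in time with values in $H^2$. Using it as $\ti{u}$ in \eqref{duhamel}, and then using density, shows that each step converges strongly to the Euclidean step, with the same uniformity. So the same is true of the product.
\end{proof}

Lemma \ref{mix} gives no control of the $\tau_k$ as the functions become concentrated. The next lemma concentrates energy to an arbitrarily small scale in bounded time. Fix $\chi \in C_c^{\infty}((-1,1);[0,1])$ with $\chi=1$ on $[-\frac12,\frac12]$, and define
$$
\vphi_{x,a}=(\pi a^2)^{-d/4}\exp\left(-\frac{\dist(x,\cdot)^2}{2a^2}\right), \qquad \chi_{x,\rho}=\chi\left(\frac{\dist(x,\cdot)}{\rho}\right).
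$$

\begin{lemma}\label{resize}
There are $C,\rho_0>0$, depending only on $(M,g)$ and $\chi$, with the following property. Let $x \in M$, $\rho \leq \rho_0$, $n \geq 2$ and $0<r<\rho/n$. There is a program of duration at most $C\rho$ which takes $\chi_{x,\rho}\vphi_{x,\rho/n}$ to within $C/n$ of $\chi_{x,\rho}\vphi_{x,r}$, and another which does the reverse. The step lengths depend only on $\rho,n,r$. The potentials may be chosen freely outside $B(x,\rho)$, and $M$ may be replaced by any ball containing $B(x,\rho)$.
\end{lemma}
\begin{proof}
Take $\rho_0 \leq 1$ less than the injectivity radius. Use normal coordinates $\xi$ at $x$, and drop $x$ from the subscripts. Set
$$
\eta_c=c\,\p_c\vphi_c=\left(\frac{|\xi|^2}{c^2}-\frac d2\right)\vphi_c.
$$
The functions $\vphi_c$ and $\eta_c$ are eigenfunctions of the Euclidean oscillator $-\Delta_{\xi}+|\xi|^2/c^4$, with eigenvalues $d/c^2$ and $(d+4)/c^2$. Define
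$$
\alpha=\frac{4d}{\sqrt{4d+1}}, \qquad \beta=\frac{4d+2}{\sqrt{4d+1}}, \qquad \tau=\frac{\pi}{2}\sqrt{4d+1}.
$$
Then $\alpha^2 \geq d$, $\beta^2=\alpha^2+4$, $\alpha\tau=2d\pi$ and $\beta\tau=(2d+1)\pi$. On $B(x,\rho)$ let $\mu_c=(\alpha^2-d)/c^2+|\xi|^2/c^4$. Uniformly in $c$,
$$
\ltwo{(-\Delta+\mu_c-\alpha^2c^{-2})(\chi_{\rho}\vphi_c)}+\ltwo{(-\Delta+\mu_c-\beta^2c^{-2})(\chi_{\rho}\eta_c)} \leq C\rho^{-2}.
$$
Indeed $\Delta-\Delta_{\xi}=O(|\xi|^2)\p^2+O(|\xi|)\p$, while $|\p\chi_{\rho}| \leq C|\xi|\rho^{-2}$ and $|\p^2\chi_{\rho}| \leq C\rho^{-2}$. Also the Euclidean $L^2$ norms of $|\xi|^j\p^j\vphi_c$ and $|\xi|^j\p^j\eta_c$ do not depend on $c$. By \eqref{quasi}, $S_{\mu_c}(\tau c)$ therefore fixes $\chi_{\rho}\vphi_c$ and changes the sign of $\chi_{\rho}\eta_c$, up to errors $O(c^2/\rho^2)$. Only the values of $\mu_c$ on $B(x,\rho)$ enter this estimate.

Given scales $a,b$, let $c=\sqrt{ab}$ and $s=\frac12\log(a/b)$, and suppose $|s| \leq 1$. Taylor expansion in the logarithm of the scale gives, in $L^2(B(x,\rho))$,
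$$
\vphi_a=\vphi_c+s\eta_c+O(s^2), \qquad \vphi_b=\vphi_c-s\eta_c+O(s^2).
$$
Consequently
\begin{equation}\label{onestep}
\nm{S_{\mu_c}(\tau c)(\chi_{\rho}\vphi_a)-\chi_{\rho}\vphi_b} \leq C\left(\log^2\frac ab+\frac{ab}{\rho^2}\right).
\end{equation}
Apply this to consecutive terms of $a_k=\max(\rho n/(n+k)^2,r)$, $k \geq 0$. This sequence starts at $\rho/n$, and is stopped when it reaches $r$. The total error and the total duration are at most
$$
C\sum_{k \geq 0}\left(\frac{1}{(n+k)^2}+\frac{n^2}{(n+k)^4}\right) \leq \frac{C'}{n} \qquad \text{and} \qquad \tau\sum_{k \geq 0}\frac{\rho n}{(n+k)^2} \leq 2\tau\rho.
$$
Since \eqref{onestep} also holds with $a$ and $b$ interchanged, the same steps in the opposite order give the reverse program.
\end{proof}

\subsection{Moving concentrated states}
Fix $x_0 \in \omega$. Points $x_1,\ldots,x_N$ are in \emph{general position} if none of them equals $x_0$ or lies in its cut locus, and the initial directions of the minimizing geodesics from $x_0$ to the $x_i$ are pairwise linearly independent. Such configurations are dense, because $d \geq 2$ and the cut locus has measure zero.

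\begin{lemma}\label{hub}
Let $x_1,\ldots,x_N \in \omega$ be in general position, let $Q$ be an orthogonal $N \times N$ matrix, let $\mathcal{Z} \subset H$ be finite, and let $\e>0$. For all sufficiently small $r$ there is a program $P$, supported in $\omega$, with $\big||P|-T_1\big|<\e$ and
$$
\nm{Pz-U_0(T_1)z}<\e \quad (z \in \mathcal{Z}), \qquad \Big\|P\vphi_{x_i,r}-\sum_jQ_{ji}\vphi_{x_j,r}\Big\|<\e \quad (1 \leq i \leq N).
$$
\end{lemma}
\begin{proof}
The states are sent simultaneously to a neighborhood of $x_0$, mixed there, and sent back.

\emph{Step 1. Transport by four flips.} Let $\Theta$ be smooth with $|\nabla\Theta|=1$ on an open set, and let $\ell,b>0$. Let $f$ be smooth and compactly supported, and suppose the flow of $\nabla\Theta$ is defined on $\supp f$ for times $-b \leq s \leq \ell+b$. Let $f_s$ solve
$$
\p_sf_s+\nabla\Theta \cdot \nabla f_s+\tfrac12(\Delta\Theta)f_s=0, \qquad f_0=f.
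$$
That is, $f_s$ is $f$ carried by the flow as a half density, and $\ltwo{f_s}=\ltwo{f}$. Assume that $\Theta$ varies by less than $2b$ on $\supp f$. Then $f_s$ and $f_{s+2b}$ have disjoint supports. The claim is that four flips, separated by free evolution of total length $\ell+2b$, take $f$ arbitrarily close to $f_{\ell}$.

Let $\sigma$ be the sign of the sine function. Let $q$ be a smooth $2\pi$-periodic function with $q'$ close to $\sigma$ in $L^2(0,2\pi)$. For large $\lambda$ define the states
$$
\zeta^{\pm}(s)=\Big(\mp\lambda^{-1}f_s \, q(\lambda(\Theta-s)), \ f_s \, q'(\lambda(\Theta-s))\Big).
$$
By the eikonal and transport equations, $\ti{u}=\mp\lambda^{-1}f_{s \pm t} \, q(\lambda(\Theta-s \mp t))$ satisfies $(\p_t^2-\Delta)\ti{u}=O(\lambda^{-1})$. So by \eqref{duhamel}
$$
S_{\mu}(t)\zeta^{\pm}(s)=\zeta^{\pm}(s \pm t)+O(\lambda^{-1}),
$$
uniformly over all $\mu$ which vanish on the supports of the $f_s$. A flip on a neighborhood of $\supp f_s$ sends $\zeta^{\pm}(s)$ to $-\zeta^{\mp}(s)$.

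At time $0$, flip so as to multiply $f$ by $\sigma(\lambda\Theta)$. Since $\nabla\Theta \neq 0$, the distance from the result to $\frac12(\zeta^+(0)+\zeta^-(0))$ tends to $(2\pi)^{-1/2}\ltwo{f}\nm{\sigma-q'}_{L^2(0,2\pi)}$ as $\lambda \ra \infty$. At time $b$ flip near $\supp f_{-b}$, and at time $\ell+b$ flip near $\supp f_{\ell+b}$. Up to small errors, the states just after these two flips, and at time $\ell+2b$, are
$$
\tfrac12\big(\zeta^+(b)-\zeta^+(-b)\big), \qquad -\tfrac12\big(\zeta^-(\ell+b)+\zeta^+(\ell-b)\big), \qquad -\tfrac12\big(\zeta^-(\ell)+\zeta^+(\ell)\big).
$$
The last of these is the pure velocity $-f_{\ell} \, q'(\lambda(\Theta-\ell))$. A fourth flip multiplies it by $-\sigma(\lambda(\Theta-\ell))$. Choosing first $q$ and then $\lambda$ proves the claim. The flips are made in arbitrarily small neighborhoods of the supports of $f_0$, $f_{-b}$, $f_{\ell+b}$ and $f_{\ell}$.

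\emph{Step 2. The routes.} Let $\gamma_i$ be the unit speed geodesic with $\gamma_i(0)=x_0$ and $\gamma_i(d_i)=x_i$, where $d_i=\dist(x_0,x_i)$. By general position and continuity of the cut time, the following hold for small $b \in (0,\frac12)$.
\begin{itemize}
\item Each $\gamma_i$ is minimizing on $[-2b,d_i+2b]$, and the arcs $\gamma_i([-b,d_i+b])$ meet one another only at $x_0$.
\item The balls $B(x_i,2b)$, $0 \leq i \leq N$, are disjoint and lie in $\omega$.
\end{itemize}
By Lemma \ref{invisible}, $b$ can also be chosen so that $\nm{Pz-U_0(|P|)z}<\e/2$ for $z \in \mathcal{Z}$, whenever $P$ is supported in the union of these balls and $|P| \leq T_1+1$. Fix such a $b$. The function $\Theta_i=\dist(\gamma_i(d_i+2b),\cdot)$ is smooth near the $i$th arc, and its gradient flow runs along that arc from $x_i$ towards $x_0$.

Fix $n$ so large that $f^i=\chi_{x_i,nr}\vphi_{x_i,r}$ is within $\e/(4N)$ of $\vphi_{x_i,r}$ for all small $r$. Let $\ti{f}^i$ be the transport of $f^i$ by $\nabla\Theta_i$ for time $\ell_i=d_i-Lr$, where $L$ is a constant. Then $\ti{f}^i$ is supported in $B(\gamma_i(Lr),Cnr)$, with $C$ independent of $L$. Fix $L$ so large that, for small $r$, the balls $B(\gamma_i(Lr),2Cnr)$ are disjoint and lie in $B(x_0,2Lr)$.

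\emph{Step 3. The program.} Note that $\ell_i+2b<T_1/2$. Hold $f^i$ on $B(x_i,nr)$ until time $T_1/2-\ell_i-2b$, and then apply Step 1 to it. For small $r$ these $N$ operations do not interfere. Indeed, the $i$th approximate solution stays within $Cnr$ of the $i$th arc. Its hold and its first three flips take place within $O(r)$ of $x_i$, $\gamma_i(d_i+b)$ and $\gamma_i(-b)$, and these points lie on no other arc. The fourth flips all occur at time $T_1/2$, in disjoint balls. So at time $T_1/2$ each $f^i$ has been taken arbitrarily close to $\ti{f}^i$.

Use normal coordinates scaled by $r$ at $x_i$, and scaled by $h=2Lr$ at $x_0$. In these coordinates the time $\ell_i$ flow of $\nabla\Theta_i$ converges as $r \ra 0$, in $C^1$ on bounded sets, to an invertible affine map. So up to $o(1)$ in $L^2$, the $\ti{f}^i$ are rescalings to $B(x_0,h)$ of fixed functions on $\Bb$, which have disjoint supports and equal norms. By Lemmas \ref{mix} and \ref{walls}, for any fixed accuracy and all small $r$, a program supported in $B(x_0,2h)$, of duration $O(r)$, takes each $\ti{f}^i$ to $\sum_jQ_{ji}\ti{f}^j$ with that accuracy.

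Now apply Step 1 to all the $\ti{f}^i$ at once, with $-\Theta_i$ in place of $\Theta_i$. The flips occur at the same places as before, in the opposite order. This returns $\ti{f}^i$ to $f^i$, which is then held until the return trip has lasted $T_1/2$.

Finally replace each flip by a sufficiently short program. The result is supported in the union of the $B(x_i,2b)$, and its duration can be made to tend to $T_1$ as $r \ra 0$. By the choices of $b$ and $n$, it satisfies both estimates.
\end{proof}

\subsection{Construction of the memory}
\begin{proof}[Proof of Proposition \ref{simprop}]
Let $\Gamma$ act on $\Hc_m$, and fix distinct points $p_1,\ldots,p_m \in \Bb$. For each small $h$, the Vitali covering theorem gives finitely many balls $B_j=B(c_j,h_j)$ with the following properties. Their closures are disjoint and lie in $O$, their radii $h_j \leq h$ are powers of $\frac12$, and they cover $O$ up to a set of volume at most $h$. Let $e_j$ be the $L^2$ normalized indicator function of $B_j$. Approximating by continuous functions shows that
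\begin{equation}\label{averages}
\sum_j\ip{f}{e_j}e_j \ra f \quad \text{as } h \ra 0, \qquad f \in L^2(O).
\end{equation}
Choose a frame at each $c_j$. Then choose points $x_{jk}$, in general position, with $x_{jk}$ within $h_j^2$ of $\exp_{c_j}(h_jp_k)$. Define $J=J_{h,r}:\Hc_m \ra H$ by
$$
J(z,y)=z+\sum_{j,k}\ip{y_k}{e_j}\vphi_{x_{jk},r}.
$$
For fixed $h$, the $\vphi_{x_{jk},r}$ are asymptotically orthonormal as $r \ra 0$. So $\limsup_{r \ra 0}\nm{J(0,y)} \leq \nm{y}$.

Call a protocol $\Gamma$ \emph{realizable} if the following holds for every finite set of $Z \in \Hc_m$ and every $\e>0$. For all sufficiently small $h$, and then for all sufficiently small $r$, there is a program $P$ supported in $\omega$ with
$$
\big||P|-|\Gamma|\big|<\e, \qquad \nm{PJZ-J\Gamma Z}<\e.
$$
A product of realizable protocols is realizable. Since $J(z,0)=z$, realizability implies the conclusion of the proposition. So it remains to check each type of move.

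\emph{Waiting.} For fixed $h$, hold on the balls $B(x_{jk},\rho)$ for time $t$, with $\rho$ small enough for Lemma \ref{invisible} to apply to the finitely many $z$. The part of $\vphi_{x_{jk},r}$ outside its ball tends to $0$ as $r \ra 0$. So this move is realizable.

\emph{Processing.} Let $c(y)$ be the vector with entries $\ip{y_k}{e_j}$. Let $(y^i)$ be an orthonormal basis for the span of the memory components of the given $Z$. By \eqref{averages}, the families $(c(y^i))$ and $(c(Qy^i))$ are asymptotically orthonormal as $h \ra 0$. So there are orthogonal matrices $Q_h$ with $Q_hc(y^i)-c(Qy^i) \ra 0$. For fixed small $h$, apply Lemma \ref{hub} to $Q_h$ and the points $x_{jk}$, with a sufficiently small error.

\emph{Exchange.} Let the move have index $k_0$ and angle $\theta$. Fix a small $\delta>0$ and an integer $n \geq 1/\delta$. Choose $\rho$ so that the Euclidean balls $B(p_k,2\rho)$ are disjoint, lie in $\Bb$, and have total volume at most $\delta^2$. Below, $C$ is independent of $\delta,h,j,r$, and $C_{\delta}$ is independent of $h,j,r$.

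For small $h$, the balls $B(x_{jk},\rho h_j)$ are disjoint and lie in $B_j$. Let $G_j$ be the complement of their closures in $B_j$. Consider the $m+1$ functions
\begin{equation}\label{cellstates}
f_{j0}=1_{G_j}e_j, \qquad f_{jk}=\chi_{x_{jk},\rho h_j}\vphi_{x_{jk},r}, \quad 1 \leq k \leq m.
\end{equation}
Then $\ltwo{f_{j0}-e_j} \leq C\delta$, and $\ltwo{f_{jk}-\vphi_{x_{jk},r}} \ra 0$ as $r \ra 0$ for $k \geq 1$. For $r<\rho \min_j h_j/n$, define a program $P_j$ in $B_j$ in three stages.
\begin{enumerate}
\item Use Lemma \ref{resize} to enlarge the $m$ Gaussians simultaneously from scale $r$ to scale $\rho h_j/n$, while holding $f_{j0}$ on $G_j$.
\item The $m+1$ functions aimed at in stage 1 do not depend on $r$. Up to errors which tend to $0$ with $h$, uniformly in $j$, they are rescalings of fixed functions on $\Bb$ with disjoint supports and norms $1+O(\delta)$. Normalize those functions. Use Lemma \ref{mix}, with accuracy $\delta$, to apply the rotation of the exchange move to the ones with indices $0$ and $k_0$, and to fix the others.
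\item Use Lemma \ref{resize} to return the Gaussians to scale $r$, again holding $f_{j0}$.
\end{enumerate}
So $P_j$ acts on the functions \eqref{cellstates} by the required rotation, with error at most $C\delta$ on each. Also $|P_j| \leq C_{\delta}h_j$, uniformly in $r$.

Balls with the same radius have programs with the same step lengths. Take the radii that occur one at a time. Run $P_j$ in the balls of that radius, and meanwhile hold the functions \eqref{cellstates} in all the other balls. The programs in all the $B_j$ now have common step lengths. The distinct radii sum to at most $2h$, so the common duration is at most $2C_{\delta}h$. By Lemma \ref{walls}, one program $P$ on $M$, supported in $O$, reproduces them on the functions \eqref{cellstates} as accurately as desired.

For $Z=((u,v),y)$ write
$$
JZ=(u,1_{M \setminus O}v)+\Big(1_Ov-\sum_j\ip{v}{e_j}e_j\Big)+\sum_j\Big(\ip{v}{e_j}e_j+\sum_k\ip{y_k}{e_j}\vphi_{x_{jk},r}\Big),
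$$
and decompose $J\Gamma Z$ in the same way. The first term is the same for both. Since $\p O$ has measure zero, it is a limit of smooth states whose velocity vanishes on $O$. By \eqref{still}, $P$ moves it by $o(1)$ as $h \ra 0$. The second terms are $o(1)$ by \eqref{averages}. In the third terms, the coefficients for $\Gamma Z$ are obtained from those for $Z$ by exactly the rotation that $P_j$ approximates. The subspaces $H(B_j)$ are mutually orthogonal, so the errors from different balls add in squares. By Bessel's inequality their total is at most $C\delta\nm{Z}$, plus a term which tends to $0$ as $r \ra 0$. Choosing $\delta$, then $h$, and then $r$ shows that the exchange is realizable.
\end{proof}

\appendix
\section{The essential norm}
The following estimate is classical, see \cite{RT75a, Leb96}. The argument is recalled for convenience.

\begin{lemma}\label{essential}
If $0 \leq a \in C^{\infty}(M)$ and $T>0$, then
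$$
\ess{U_a(T)} \leq \exp\left(-\frac12\inf_{\gamma}\int_0^Ta(\gamma(t)) \, dt\right),
$$
where $\gamma$ ranges over the unit speed geodesics.
\end{lemma}
\begin{proof}
Complexify, which does not change the essential norm. Let $\Lambda=\sqrt{-\Delta}$ and $w_{\pm}=\p_tu \pm i\Lambda u$. Then $\ltwo{w_+}^2+\ltwo{w_-}^2=4E(u,t)$ and
$$
\p_tw_{\pm}=\pm i\Lambda w_{\pm}-\frac a2(w_++w_-).
$$
The functions $\ti{w}_{\pm}=w_{\pm} \pm \frac i4a(1+\Lambda)^{-1}w_{\mp}$ satisfy $\p_t\ti{w}_{\pm}=(\pm i\Lambda-\frac a2)\ti{w}_{\pm}$, up to operators of order $-1$ applied to $w_+$ and $w_-$. By Duhamel's formula and Rellich's theorem, the propagator for $(w_+,w_-)$ differs by a compact operator from the direct sum of the two operators $\exp(T(\pm i\Lambda-\frac a2))$. By Egorov's theorem, each of these is $e^{\pm iT\Lambda}$ times a pseudodifferential operator of order $0$ with principal symbol $\exp(-\frac12\int_0^Ta(\gamma(t)) \, dt)$. Here $\gamma$ is the geodesic determined by the covector and the sign. The essential norm of an operator of order $0$ is the supremum of the modulus of its principal symbol, which gives the result.
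\end{proof}

\end{document}
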